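\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The worst-case size of opacity-preserving finite abstractions]{The worst-case size of opacity-preserving finite abstractions for networks of scalar systems with linear gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how many states an opacity-preserving finite abstraction of a network must have. We consider $N$ scalar subsystems on $[-1,1]$ with prescribed linear gains, each of them $\frac12$-Lipschitz in its own state. The compositional construction of Liu and Zamani takes its quantization parameters from a system of inequalities, and we prove a converse to it. For every gain matrix satisfying the small-gain condition and every sufficiently small accuracy parameter $\eps$, there is an exactly opaque network on which no abstraction, compositional or not, beats the best solution of these inequalities by more than an absolute constant factor per subsystem. For rings of gain $\gamma<1$ and cascades of gain $\gamma\le1$, the same holds for all finite systems that merely approximate the output trajectories. The worst-case size is then $\Theta(L/\eps)^N$, where $L=1/(1-\gamma)$ for rings and $L=\min\{N,1/(1-\gamma)\}$ for cascades. This needs $\eps\le c$ for cascades and $\eps\le c/\ln^2(2L)$ for rings, with $c$ absolute. Finally, for uniform gains, subsystems that do not depend on their own state, and $\eps=c/\ln^2(2L)$, we determine the exponent of $L$ for such trajectory models on every graph with bidirectional links. It is the largest number of vertices covered by disjoint cycles.
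\end{abstract}

\maketitle

\section{Introduction}

The signals that a cyber-physical system exposes to its environment may betray its internal state. \emph{Opacity} \cite{Mazare} asks that every secret behavior have a non-secret explanation. For systems with real-valued outputs, Yin, Zamani and Liu \cite{YZL} introduced approximate opacity, together with simulation relations that transfer it from a finite abstraction to the concrete system. We refer to \cite{Survey} for a survey.

Liu and Zamani \cite{LZ} showed how to build such abstractions for networks, one subsystem at a time, extending the quantization techniques of \cite{PGT,PPD,SZ}. Each subsystem receives an error budget, which must cover its own rounding error and the errors arriving from its neighbors. Under a small-gain condition, their Algorithm~1 finds such budgets by traversing the strongly connected components of the network. The resulting grids can be far finer than the desired accuracy $\eps$. On a ring of gain $\gamma<1$ the mesh is of order $(1-\gamma)\eps$, and on a cascade of $N$ subsystems of gain one it is of order $\eps/N$. This cost might be due to the uniform grids, to the separate treatment of the subsystems, or to the simulation relation. In this work, we show that the first two are not responsible in the worst case, and that on rings and cascades neither is the third.

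Few lower bounds are available. The result in \cite{WRR} optimizes the grid within one construction, and the EXPSPACE-completeness result in \cite{MY} concerns the verification of given automata. Delimpaltadakis and Gleizer \cite{DG} bound the size of abstractions by rate-distortion theory. They treat autonomous systems and count covers of the set of trajectories. For a nonexpansive map on $[-1,1]^N$, such a cover needs only $O(1/\eps)^N$ elements, so this approach does not see the factors $1/(1-\gamma)$ and $N$. The closest results come from automata and data streams. Boker and Henzinger \cite{BH} bound the cost of approximately determinizing discounted-sum automata. Ajtai et al.\ \cite{Ajtai} and Wang \cite{Wang} show that rounding errors must accumulate in deterministic approximate counters. In particular, counting $k$ parallel streams of length $n\ge3k$ within error $n/3$ takes $n^{\Omega(k)}$ states \cite[Theorem 1.7]{Wang}. Our question calls for the exact exponent, for arbitrary interconnections, and for nondeterministic models, which can guess future inputs.

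We work with scalar subsystems on $[-1,1]$ that are $\frac12$-Lipschitz in their own state and have a given matrix $\Gamma$ of linear gains (Definition~\ref{def:class}). The inequalities of \cite{LZ} define an optimization problem, whose value we denote by $\Pi(\Gamma)$. It yields compositional abstractions with at most $(3/\eps)^N\Pi(\Gamma)$ states.

First, we prove that for every $\Gamma$ satisfying the small-gain condition and all sufficiently small $\eps$, some network requires $(20\eps)^{-N}\Pi(\Gamma)$ states (Theorem~\ref{thm:converse}). The proof extracts a solution of the inequalities from an arbitrary abstraction.

Second, we drop the simulation relation and ask only for approximately the same output trajectories. With $L$ as in the abstract, rings of gain $\gamma<1$ and cascades of gain $\gamma\le1$ still require $(cL/\eps)^N$ states, for an absolute constant $c>0$ (Theorem~\ref{thm:trace}). This holds with identical subsystems if $\eps\le c/\ln^2(2L)$. It holds for all $\eps\le c$ on cascades and on rings with $N\ge L$. The main tool is an entropy inequality for counters whose errors may depend on the future.

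Third, we show that the cost can be reduced on other graphs. For uniform gains and subsystems that do not depend on their own state, the exponent of $L$ for trajectory models at accuracy $c/\ln^2(2L)$ lies between two graph parameters. They coincide when all links are bidirectional (Theorem~\ref{thm:graph}).

The hard networks depend on $\eps$. They are opaque by symmetry, so our bounds concern the abstraction approach and not the complexity of deciding opacity. Labelling an abstract state by the extreme values it may represent is an idea from \cite{Ajtai,Wang}. Comparing entropies across dyadic scales follows Hochman \cite{Hochman} and Varj\'u \cite{Varju}.

\section{Notation and Preliminaries}

\subsection{Notation}
We write $[a;b]$ for an interval of integers, $\Z_R$ for the integers modulo $R$, $\|\cdot\|$ for the infinity norm, and $\one$ for the all-ones vector. Inequalities, suprema and infima of vectors are taken coordinatewise. The map $\sat$ is the projection of $\R$ onto $[0,1]$. Entropy $H$ and mutual information $I$ use natural logarithms.

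\subsection{Discrete-time control systems}
A \emph{system} $\Sigma$ consists of a state set $\mathbb X$, initial states $\mathbb X_0$, secret states $\mathbb X_S$, an input set $\mathbb U$, a set-valued transition map $f$, and an output map $h:\mathbb X\to\R^N$. We write $x\to x'$ if $x'\in f(x,u)$ for some $u\in\mathbb U$. A \emph{run} is a finite sequence $x(0)\to\dots\to x(T)$ with $x(0)\in\mathbb X_0$. It is \emph{secret} if $x(0)\in\mathbb X_S$. Two runs of equal length, possibly of different systems, are \emph{$\eps$-close} if their outputs are within $\eps$ at all times. A system is \emph{finite} if $\mathbb X$ and $\mathbb U$ are finite, and $|\Sigma|$ then denotes its number of states.

A \emph{gain matrix} is a nonnegative $N\times N$ matrix $\Gamma=(\gamma_{ij})$ with zero diagonal. Its graph has an edge from $j$ to $i$ when $j\in\Pre(i):=\{j:\gamma_{ij}>0\}$. Vertex $i$ is a \emph{source} if $\Pre(i)=\varnothing$. For $w\in\R_{\ge0}^N$, let
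\[
\Gamma(w)_i=\max_j\gamma_{ij}w_j,\qquad \Gamma^2(w)=\Gamma(\Gamma(w)).
\]
Every coordinate of these two maps is a maximum of linear functions, hence convex and subadditive.

\begin{definition}\label{def:class}
The class $\mathcal N(\Gamma)$ consists of the networks
\[
x_i(t+1)=f_i(x_i(t),u_i(t),y(t)),\qquad y_i(t)=h_i(x_i(t)),\qquad i\in[1;N],
\]
with $\mathbb X=\mathbb X_0=[-1,1]^N$, $\mathbb U=\prod_i\mathbb U_i$ and $\mathbb X_S=\prod_i\mathbb X_{iS}$, in which each $h_i$ is real-valued and $1$-Lipschitz, and each $f_i$ takes values in $[-1,1]$ and satisfies
\begin{equation}\label{eq:iss}
|f_i(x_i,u_i,y)-f_i(x_i',u_i,y')|\le(1-\kappa_i)|x_i-x_i'|+\kappa_i\max_j\gamma_{ij}|y_j-y_j'|
\end{equation}
for some constant $\kappa_i\in[\frac12,1]$.
\end{definition}

If the nonzero gains in each row are equal, \eqref{eq:iss} is the incremental stability inequality of \cite[Definition 5.1]{LZ} for the Lyapunov function $|x_i-x_i'|$ and a common external input. The numbers $\gamma_{ij}$ are then the gains of \cite[Assumption 5.5]{LZ}. The \emph{small-gain condition} says that the product of the gains along every cycle is less than one.

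\subsection{Approximate opacity and abstractions}
Following \cite{YZL}, a system is \emph{$\delta$-approximate initial-state opaque} if every secret run is $\delta$-close to a non-secret run. Current-state and infinite-step opacity test secrecy at the last instant, or at an arbitrary given instant, of the two runs. We call a system \emph{exactly opaque} if it has all three properties with $\delta=0$.

\begin{definition}[\cite{YZL,LZ}]\label{def:sop}
A relation $\mathcal R\subseteq\mathbb X\times\hat{\mathbb X}$ is an \emph{$\eps$-InitSOP simulation relation} from $\Sigma$ to $\hat\Sigma$ if the following hold.
\begin{enumerate}
\item Each secret initial state of $\Sigma$ is related to a secret initial state of $\hat\Sigma$, and each non-secret initial state of $\hat\Sigma$ to a non-secret initial state of $\Sigma$.
\item $\|h(x)-\hat h(q)\|\le\eps$ whenever $(x,q)\in\mathcal R$.
\item If $(x,q)\in\mathcal R$, then (a) every $x\to x'$ is matched by some $q\to q'$, and (b) every $q\to q'$ is matched by some $x\to x'$, with $(x',q')\in\mathcal R$.
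\end{enumerate}
\end{definition}

The current-state relation replaces condition 1 by the requirement that each initial state of $\Sigma$ be related to an initial state. It also asks that secret successors be matched by secret ones in 3(a), and non-secret successors by non-secret ones in 3(b). The infinite-step relation imposes all these requirements. We call a finite system an \emph{$\eps$-abstraction} of $\Sigma$ if there is a relation of any of the three kinds from $\Sigma$ to it. No network structure is required of an abstraction. We also use a weaker notion.

\begin{definition}\label{def:trace}
A finite system $\hat\Sigma$ is an \emph{$\eps$-trace model} of $\Sigma$ if every secret run of $\Sigma$ is $\eps$-close to a run of $\hat\Sigma$, and every run of $\hat\Sigma$ is $\eps$-close to a run of $\Sigma$.
\end{definition}

\begin{remark}\label{rem:sound}
An $\eps$-abstraction becomes an $\eps$-trace model once we keep as initial only those initial states that are related to an initial state of $\Sigma$. More generally, call $\hat\Sigma$ \emph{$\eps$-sound} if the secret runs of $\Sigma$ are $\eps$-close to secret runs of $\hat\Sigma$, and the non-secret runs of $\hat\Sigma$ are $\eps$-close to non-secret runs of $\Sigma$. This is all that is needed to infer $(\delta+2\eps)$-approximate initial-state opacity of $\Sigma$ from $\delta$-approximate initial-state opacity of $\hat\Sigma$. Whenever that inference applies, the secret runs of $\hat\Sigma$ form a $(\delta+\eps)$-trace model of $\Sigma$.
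\end{remark}

\section{A Converse to the Compositional Construction}

\subsection{The design inequalities}
Consider the inequalities
\begin{equation}\label{eq:design}
\Gamma(\varpi)+\eta\le\varpi\le\one,\qquad \eta\in\R_{>0}^N,\quad\varpi\in\R_{\ge0}^N .
\end{equation}
For equal gains in each row and unquantized inputs, they are the conditions of \cite[Theorems 4.1 and 5.2]{LZ}, with local accuracies $\eps\varpi_i$ and state quantization parameters $\eps\kappa_i\eta_i$. We define
\[
\Pi(\Gamma)=\inf\Big\{\prod_i\eta_i^{-1}:(\eta,\varpi)\text{ satisfies \eqref{eq:design}}\Big\}\in[1,\infty].
\]
If \eqref{eq:design} is solvable, the infimum is attained by compactness. Solvability is equivalent to the small-gain condition. For necessity, multiply the inequalities $\gamma_{ij}\varpi_j<\varpi_i$ around a cycle. For sufficiency, increase all gains by a small factor and take $\varpi_i$ proportional to the largest gain of a possibly empty walk ending at $i$.

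The next result is the construction of \cite{LZ} in our setting. We include the proof to fix the constant.

\begin{proposition}\label{prop:upper}
Let $\Pi(\Gamma)<\infty$ and $0<\eps\le1$. Every network in $\mathcal N(\Gamma)$ has an $\eps$-abstraction, of all three kinds, that is an interconnection of finite subsystems and has at most $(3/\eps)^N\Pi(\Gamma)$ states.
\end{proposition}

\begin{proof}
Let $(\eta,\varpi)$ satisfy \eqref{eq:design}. Divide $[-1,1]$ into $\lceil2/(\eps\eta_i)\rceil\le3/(\eps\eta_i)$ equal intervals, and let their midpoints be the states of the $i$th abstract subsystem. All states are initial, and those within $\eps$ of a point of $\mathbb X_{iS}$ are secret. The output map is $h_i$. The transition map is $f_i$ followed by rounding, which has error at most $\eps\eta_i/2\le\eps\kappa_i\eta_i$. The inputs induce only finitely many distinct rounded maps, and we keep one input for each.

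Relate $x$ and $q$ if $|x_i-q_i|\le\eps\varpi_i$ for all $i$. Every state on either side is related to some state. After a step with a common input, the $i$th error is at most
\[
\eps\big((1-\kappa_i)\varpi_i+\kappa_i\Gamma(\varpi)_i+\kappa_i\eta_i\big)\le\eps\varpi_i .
\]
Finally, any $q$ related to a secret state is secret. These facts give all the conditions of the three relations.
\end{proof}

\subsection{Hard networks}
All our hard networks have $\mathbb X_{iS}=[\frac14,1]$ and the form
\begin{equation}\label{eq:hard}
x_i(t+1)=\pm\sat\big(\gamma_{ij}y_j(t)+v\big),\qquad y_i(t)=|x_i(t)|.
\end{equation}
The input $u_i$ chooses the sign, a predecessor $j\in\Pre(i)$, and an increment $v$ from a set $\mathbb V_{ij}$. A source uses $j=0$, with $\gamma_{i0}=0$ and $y_0=0$. Such a network belongs to $\mathcal N(\Gamma)$, with $\kappa_i=1$. It is exactly opaque, because negating all states of a run preserves the outputs and makes secret states non-secret.

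In this section, let $\rho=2(1+\max_{i,j}\gamma_{ij})$ and $\mathbb K=[\frac14,\frac34]^N$. Choose numbers $s_{ij}\in(4\rho,5\rho)$, one for each $j\in\Pre(i)$ and one with $j=0$ for each source $i$, that are algebraically independent over the field generated by the gains. We set
\[
\mathbb V_{ij}=\eps s_{ij}\Z\cap[-\rho,\rho]\quad(j\in\Pre(i)),\qquad \mathbb V_{i0}=[0,1].
\]

A \emph{selection} $\pi$ assigns to each $i$ a predecessor $\pi(i)$, with $\pi(i)=0$ for sources. It defines the linear map $(\Gamma_\pi w)_i=\gamma_{i\pi(i)}w_{\pi(i)}$, whose source coordinates are zero. A pair $(y,y')\in\mathbb K^2$ is a \emph{clean $\pi$-step} if, for all $i$ and all $j\in\Pre(i)$, the number $y_i'-\gamma_{ij}y_j$ lies in $\eps s_{ij}\Z$ when $j=\pi(i)$, and has distance greater than $\eps\rho$ from $\eps s_{ij}\Z$ otherwise. A clean step can be executed from any state with output $y$.

The next lemma shows that two clean steps reach a set that is much denser than the inputs.

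\begin{lemma}\label{lem:steer}
For every $\zeta>0$ there is $\eps_0>0$ such that the following holds for $\eps\le\eps_0$. For all $y\in\mathbb K$, $p\in[0.3,0.7]^N$ and selections $\pi,\pi'$, there are a clean $\pi$-step $(y,y')$ and a clean $\pi'$-step $(y',y'')$ with $\|y''-p\|\le\eps\zeta$.
\end{lemma}

\begin{proof}
Let $\zeta'=\min\{\zeta/(5\rho),1/10\}$. Fix $i$, put $s=s_{i\pi(i)}$, and consider $y_i'=(\Gamma_\pi y)_i+\eps sn$ for $n\in\Z$. Its \emph{phases} are the following numbers modulo one:
\[
\frac{y_i'-\gamma_{ij}y_j}{\eps s_{ij}}\quad(j\in\Pre(i),\ j\ne\pi(i)),\qquad
\frac{p_k-\gamma_{ki}y_i'}{\eps s_{ki}}\quad(k\text{ with }i\in\Pre(k)).
\]
Increasing $n$ by one translates them by $s/s_{ij}$ and $-\gamma_{ki}s/s_{ki}$. These translations do not depend on $\eps$, $y$ or $p$. Since $\Gamma$ has zero diagonal, $s$ and the denominators $s_{ij},s_{ki}$ are distinct members of our independent family. Hence the translations and $1$ are linearly independent over $\mathbb Q$.

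By Kronecker's theorem, the multiples of such a vector are dense in the torus. So there is $M$, independent of $\eps,y,p$, such that any $M$ consecutive values of $n$ give a $\zeta'$-dense set of phase vectors. One $M$ serves all $i$ and $\pi$. For small $\eps$, there are $M$ consecutive values of $n$ with $y_i'\in[\frac14,\frac34]$. Among them, choose $n$ so that the phases of the second kind with $\pi'(k)=i$ are within $\zeta'$ of $0$, and all other phases are within $\zeta'$ of $\frac12$. Do this for every $i$.

A phase within $\zeta'$ of $\frac12$ corresponds to a distance of at least $1.6\,\eps\rho$ from the relevant lattice. Hence $(y,y')$ is a clean $\pi$-step. For a source $k$, let $y_k''=p_k$. Otherwise, let $y_k''$ be the point of $(\Gamma_{\pi'}y')_k+\eps s_{k\pi'(k)}\Z$ nearest to $p_k$. Then $\|y''-p\|\le5\eps\rho\zeta'\le\min\{\eps\zeta,\eps\rho/2\}$. Thus $y''\in\mathbb K$ for small $\eps$. The distances for the unselected predecessors remain at least $1.1\,\eps\rho$, so $(y',y'')$ is a clean $\pi'$-step.
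\end{proof}

\subsection{The converse}
Let $\hat\Sigma$ be an $\eps$-abstraction of this network, with relation $\mathcal R$, and let $Y(q)=\{h(x):(x,q)\in\mathcal R\}$. For $y\in Y(q)$, define
\[
d^+(y,q)=\sup Y(q)-y,\qquad d^-(y,q)=y-\inf Y(q).
\]
Their sum $w(q)$ lists the side lengths of the bounding box of $Y(q)$. By condition 2 of Definition~\ref{def:sop}, $w(q)\le2\eps\one$.

\begin{lemma}\label{lem:step}
Let $\eps<1/8$, let $y\in Y(q)$, and let $(y,y')$ be a clean $\pi$-step. Then there is $q'$ with $y'\in Y(q')$ and $d^\pm(y',q')\ge\Gamma_\pi d^\pm(y,q)$.
\end{lemma}

\begin{proof}
Condition 3(a) gives $q\to q'$ with $y'\in Y(q')$. Take any $\bar y\in Y(q)$. Condition 3(b) gives a concrete transition from output $\bar y$ to some output $\bar y'\in Y(q')$. Both $\|\bar y-y\|$ and $\|\bar y'-y'\|$ are at most $2\eps$. In particular $\bar y'\in(0,1)^N$, so no saturation occurs.

If $i$ is not a source, then $\bar y_i'=\gamma_{ij}\bar y_j+\bar v$ for some $j\in\Pre(i)$ and $\bar v\in\eps s_{ij}\Z$. This $\bar v$ is within $\eps\rho$ of $y_i'-\gamma_{ij}y_j$. Cleanness forces $j=\pi(i)$, and then $s_{ij}>\rho$ forces $\bar v=y_i'-\gamma_{ij}y_j$. Therefore $\bar y_i'-y_i'=\gamma_{i\pi(i)}(\bar y_{\pi(i)}-y_{\pi(i)})$. Taking the supremum and the infimum over $\bar y$ proves the claim in coordinate $i$. For sources the claim is trivial.
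\end{proof}

Now we can state the first main result.

\begin{theorem}\label{thm:converse}
Let $\Gamma$ be a gain matrix and let $K$ be a real number with $1\le K\le\Pi(\Gamma)$. For every sufficiently small $\eps>0$, there is an exactly opaque network in $\mathcal N(\Gamma)$ all of whose $\eps$-abstractions satisfy
\[
|\hat\Sigma|\ge K\,(20\eps)^{-N}.
\]
Under the small-gain condition one can take $K=\Pi(\Gamma)$, so Proposition~\ref{prop:upper} is optimal up to a factor $60$ per subsystem for small $\eps$.
\end{theorem}

\begin{proof}
Let $\zeta=1/K$, and let $\eps<1/8$ be small enough for Lemma~\ref{lem:steer}. Suppose that the above network has an $\eps$-abstraction with $|\hat\Sigma|<K(20\eps)^{-N}$. Call $q$ \emph{central} if $Y(q)$ meets $\mathbb K$. Central states exist, since the points of $\mathbb K$ are secret initial states.

\emph{Growth of the boxes.} Let $q$ be central, $y\in Y(q)\cap\mathbb K$ and $w=w(q)$. Choose selections with $\Gamma_\pi w=\Gamma(w)$ and $\Gamma_{\pi'}\Gamma(w)=\Gamma^2(w)$. For each $p\in[0.3,0.7]^N$, apply Lemma~\ref{lem:step} to the two steps given by Lemma~\ref{lem:steer}. The box of the intermediate abstract state shows that $\Gamma(w)\le2\eps\one$. The final abstract state $q_p$ is central, and there is $y_p\in Y(q_p)$ with
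\[
\|y_p-p\|\le\eps\zeta,\qquad d^\pm(y_p,q_p)\ge b^\pm:=\Gamma_{\pi'}\Gamma_\pi d^\pm(y,q).
\]
The vectors $b^\pm$ do not depend on $p$, and $b^++b^-=\Gamma^2(w)$.

Group the points $p$ according to $q_p$. The bounding boxes of the groups cover a cube of volume $0.4^N$. So the box of some group, say that of $q''$, has side lengths $\ell$ with
\begin{equation}\label{eq:volume}
\prod_i\ell_i\ge0.4^N/|\hat\Sigma|.
\end{equation}
For every $p$ in this group, $\sup Y(q'')\ge y_p+b^+$ and $\inf Y(q'')\le y_p-b^-$. Hence
\[
w(q'')\ge\Gamma^2(w)+\ell-2\eps\zeta\one .
\]
In particular $\ell\le4\eps\one$. With \eqref{eq:volume} and the assumed bound on $|\hat\Sigma|$, this gives $\ell_i\ge(8\eps)^N/(K(4\eps)^{N-1})\ge4\eps\zeta$ for all $i$. Therefore $w(q'')\ge\Gamma^2(w)+\ell/2$.

\emph{Averaging.} Iterating, we obtain bounded sequences $w_n,\ell_n$ such that each $\ell_n$ satisfies \eqref{eq:volume} and
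\[
w_{n+1}\ge\Gamma^2(w_n)+\ell_n/2,\qquad w_n\le2\eps\one,\qquad\Gamma(w_n)\le2\eps\one .
\]
Let $(\bar w,\bar\ell)$ be a limit point of their Ces\`aro means. By convexity of $\Gamma$ and $\Gamma^2$,
\[
\bar w\ge\Gamma^2(\bar w)+\bar\ell/2,\qquad\bar w\le2\eps\one,\qquad\Gamma(\bar w)\le2\eps\one .
\]
By concavity of the logarithm, $\bar\ell$ also satisfies \eqref{eq:volume}. Put $\varpi=(\bar w+\Gamma(\bar w))/(4\eps)$ and $\eta=\bar\ell/(8\eps)$. Then $\varpi\le\one$, and subadditivity gives
\[
\Gamma(\varpi)\le\frac{\Gamma(\bar w)+\Gamma^2(\bar w)}{4\eps}\le\varpi-\eta .
\]
So $(\eta,\varpi)$ solves \eqref{eq:design}, and $\Pi(\Gamma)\le\prod_i\eta_i^{-1}\le(20\eps)^N|\hat\Sigma|<K$. This is a contradiction.
\end{proof}

\begin{remark}
If the small-gain condition fails, $K$ can be arbitrarily large. Thus the worst-case size of $\eps$-abstractions over $\mathcal N(\Gamma)$ is $O(\eps^{-N})$ as $\eps\to0$ if and only if the small-gain condition holds.
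\end{remark}

\section{Lower Bound for Trace Models}

The preceding proof chooses each input after seeing the abstract state. That is impossible for a trace model, whose run may be chosen with knowledge of the whole trajectory. In this section we use random inputs instead, and bound what the model can know about their future.

\subsection{An entropy inequality}
We need two tools. First, every finitely supported random vector $\xi\in\Z^n$ satisfies
\begin{equation}\label{eq:gibbs}
H(\xi)\le3\sqrt{n\,\E\|\xi\|_1}.
\end{equation}
Indeed, Gibbs' inequality gives $H(\xi)\le\beta\E\|\xi\|_1+n\ln\sum_{k\in\Z}e^{-\beta|k|}\le\beta\E\|\xi\|_1+2n/\beta$ for all $\beta>0$, and one optimizes over $\beta$. Second, Marton's inequality \cite{Marton} states that a distribution on $\{0,1\}^n$ with relative entropy $D$ with respect to the uniform distribution can be coupled with the latter at expected Hamming distance at most $\sqrt{nD/2}$.

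Put $m_j=2(j+2)^4$ and $C_0=30\sum_{j\ge0}m_j2^{-j/8}<\infty$.

\begin{lemma}\label{lem:entropy}
Let $R=2^J$ with $J\ge1$. For each $i\in[1;N]$, let $(j_i(t))_{t\ge1}$ be a deterministic sequence in $[0;J-1]$ in which each $j\in[0;J-1]$ occurs among any $m_j$ consecutive terms. For each large $T$, let $Z(t)\in\Z_R^N$, $B(t)\in\{0,1\}^N$ and $e(t)\in\Z^N$ be finitely supported random vectors such that the $B_i(t)$ are independent fair bits,
\[
Z_i(t)=Z_i(t-1)+2^{j_i(t)}B_i(t)+e_i(t)\quad\text{for }t\in[1;T],
\]
and $\sum_{t=1}^T\E\|e(t)\|_1\le64NT$. Then
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^TH(Z(t))\ge N(\ln R-C_0).
\]
\end{lemma}

Note that $Z(0)$ and the errors $e(t)$ may depend on all the bits, including later ones.

\begin{proof}
For $j\in[0;J]$, let $H_j(t)$ be the entropy of the sum in $\Z_R^N$ of $Z(t)$ and an independent uniform vector in $[0;2^j-1]^N$. Then $H_0(t)=H(Z(t))$ and $H_J(t)=N\ln R$. It suffices to show, for each $j<J$, that
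\begin{equation}\label{eq:scale}
\frac1T\sum_{t=1}^T\big(H_{j+1}(t)-H_j(t)\big)\le30\,m_j2^{-j/8}N+o(1).
\end{equation}
Fix $j$, and write $r=2^j$, $m=m_j$ and $\sigma=24r^{-1/2}$.

\emph{Step 1: errors at scale $r$.} Let $\Delta(0)$ be uniform on $[0;r-1]^N$ and independent of all the given variables. Define $\Delta(t)\in[0;r-1]^N$ and $\xi(t)\in\Z^N$ by
\[
\Delta(t)=\Delta(t-1)-e(t)+r\xi(t).
\]
Conditionally on the given variables, each $\Delta(t)$ is uniform. Hence $V(t)=Z(t)+\Delta(t)$ has entropy $H_j(t)$, and
\begin{equation}\label{eq:V}
V_i(t)=V_i(t-1)+2^{j_i(t)}B_i(t)+r\xi_i(t).
\end{equation}
The carry $\xi_i(t)$ is zero or has the sign of $e_i(t)$, and its conditional mean is $e_i(t)/r$. Thus $\E|\xi_i(t)|=\E|e_i(t)|/r$. By \eqref{eq:gibbs} and the Cauchy--Schwarz inequality, $\sum_tH(\xi(t))\le\sigma NT$.

\emph{Step 2: knowledge of the future.} For $t\in[0;T-m]$, let $B^t$ and $\xi^t$ collect the bits and the carries at times $t+1,\dots,t+m$. Put $I_t=I(V(t);B^t)$. Fix $t_0\in[0;m-1]$ and consider the disjoint windows starting at $t=t_0,t_0+m,\dots$. By \eqref{eq:V}, $V(t)$ is determined by $V(t_0)$ and the bits and carries of the earlier windows. Independence of the bits and the chain rule give, with sums over these windows,
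\[
\sum H(B^t)\le H(V(t_0))+\sum H\big(B^t,\xi^t\mid V(t)\big)\le N\ln R+\sum\big(H(B^t)-I_t+H(\xi^t)\big).
\]
Summing over $t_0$ and using Step 1, we obtain
\begin{equation}\label{eq:lookahead}
\sum_{t=0}^{T-m}H(\xi^t)\le m\sigma NT,\qquad\sum_{t=0}^{T-m}I_t\le m\sigma NT+mN\ln R .
\end{equation}

\emph{Step 3: independent bits.} Apply Marton's inequality to the law of $B^t$ given each value of $V(t)$, and then Jensen's inequality. This yields a uniform array $\tilde B$, independent of $V(t)$, with $\E\|B^t-\tilde B\|_1\le\sqrt{mNI_t/2}$. Define
\[
\tilde V_i=V_i(t)+\sum_{s=t+1}^{t+m}2^{j_i(s)}\tilde B_i(s).
\]
By \eqref{eq:V}, $\tilde V$ is a function of $V(t+m)$, $\xi^t$ and $B^t-\tilde B$. Hence \eqref{eq:gibbs} gives
\begin{equation}\label{eq:window}
H(\tilde V)\le H_j(t+m)+H(\xi^t)+3(mN)^{3/4}(I_t/2)^{1/4}.
\end{equation}
For each $i$, select one bit $\tilde B_i(s)$ with $j_i(s)=j$, and condition on all unselected bits. Then $\tilde V$ is a translate of $V(t)+r\beta$, where $\beta$ is uniform on $\{0,1\}^N$ and independent of $V(t)$. Adding $r\beta$ to an independent uniform vector in $[0;r-1]^N$ gives a uniform vector in $[0;2r-1]^N$. Therefore $H(\tilde V)\ge H_{j+1}(t)$.

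Now average \eqref{eq:window} over $t$, using \eqref{eq:lookahead} and Jensen's inequality. Boundary terms contribute $o(1)$, as $H_j(t),H_{j+1}(t)\le N\ln R$. The left side of \eqref{eq:scale} is thus at most $mN(\sigma+3(\sigma/2)^{1/4})+o(1)$. Since $\sigma+3(\sigma/2)^{1/4}\le30r^{-1/8}$, this proves \eqref{eq:scale}.
\end{proof}

\subsection{Rings and cascades}
We consider two kinds of gain matrices whose nonzero entries all equal $\gamma$.
\begin{itemize}
\item For a \emph{union of rings}, $\Pre(i)=\{\pi(i)\}$ for a permutation $\pi$ without fixed points, $0<\gamma<1$, and $L=1/(1-\gamma)$.
\item For a \emph{cascade}, vertex $1$ is a source, $\Pre(i)=\{i-1\}$ for $i\ge2$, $0<\gamma\le1$, and $L=\min\{N,1/(1-\gamma)\}$.
\end{itemize}
In both cases \eqref{eq:design} holds with $\eta=\one/L$, using $\varpi=\one$ if $L=1/(1-\gamma)$ and $\varpi_i=i/N$ otherwise. So Proposition~\ref{prop:upper} gives trace models with at most $(3L/\eps)^N$ states. The second main result matches this bound.

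\begin{theorem}\label{thm:trace}
There is an absolute constant $c>0$ with the following property. Suppose that $\eps>0$ and either
\begin{enumerate}
\item[(a)] $\Gamma$ is a union of rings or a cascade, and $\eps\le c/\ln^2(2L)$; or
\item[(b)] $\Gamma$ is a cascade or a single ring with $N\ge L$, and $\eps\le c$.
\end{enumerate}
Then there is an exactly opaque network in $\mathcal N(\Gamma)$ all of whose $\eps$-trace models have at least $(cL/\eps)^N$ states. The network has the form \eqref{eq:hard} with finite input sets. In case \textup{(a)}, its subsystems are identical.
\end{theorem}

\begin{proof}
For a cascade or a single ring, number the vertices so that $\pi(i)=i-1$ for $i\ge2$, and put $\pi(1)=N$. Let $\gamma_i=\gamma$, except that $\gamma_1=0$ in a cascade, and put $(Ay)_i=\gamma_iy_{\pi(i)}$. An unsaturated step then reads $y(t)=Ay(t-1)+v(t)$. We have
\begin{equation}\label{eq:margin}
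1-\gamma\le1/L,\qquad\sum_i(1-\gamma_i)\le2N/L.
\end{equation}
Let $J\ge1$ be minimal with $R=2^J\ge L$, so that $R\le2L$. Put $\tau=10\eps/R$.

\emph{Step 1: the network.} For $p\in\{2,4\}$ and $j\in[0;J-1]$, let $n_j$ be the power of two in $[(j+2)^p,2(j+2)^p)$. Since $n_j$ divides $n_{j+1}$ and $\sum_j1/n_j<1$, we can successively choose disjoint residue classes modulo $n_0,\dots,n_{J-1}$. Give the $j$th class color $j$, and all remaining integers color $0$. The resulting periodic coloring $\chi_p$ takes the value $j$ among any $2(j+2)^p$ consecutive integers. Each color $j\ge1$ has density at most $(j+2)^{-p}$.

Subsystem $i$ receives the increment set
\[
\mathbb V_i=\big\{\tau\big(2Rk+b(R+2^{\psi_i(k)})\big):k\in\Z,\ b\in\{0,1\}\big\}\cap[-1,1].
\]
The map $\psi_i$, a schedule $j_i(t)$ and a width $\omega(t)$ are specified by one of two designs:
\[
\begin{array}{llll}
\text{(A)}&\psi_i(k)=\chi_2(k),&j_i(t)=\chi_4(t),&\omega(t)=5(\chi_4(t)+2)^2;\\[2pt]
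\text{(B)}&\psi_i(k)=\chi_2(i),&j_i(t)=\chi_2(i),&\omega(t)=20.
\end{array}
\]
We use (B) in case (b) when $N\ge2(J+1)^2$, and (A) otherwise. If (A) is used in case (b), then $2^{J-1}\le L\le N<2(J+1)^2$, so $J\le8$. Hence, for a small enough absolute $c$, we always have $10\eps\omega(t)\le\frac14$, and in particular $\eps\le1/800$. Both designs have the following properties.
\begin{enumerate}
\item[(i)] Distinct elements of $\mathbb V_i$ differ by at least $\tau R/2=5\eps$.
\item[(ii)] The mean of $\omega$ is at most $5(4+\sum_{j\ge1}(j+2)^{-2})\le22$, and $\omega(t)=20$ on a set of times of density at least $\frac12$.
\item[(iii)] For each $n$, the sequence $t\mapsto j_{\pi^{-t}(n)}(t)$ takes each value $j\in[0;J-1]$ among any $m_j$ consecutive terms.
\end{enumerate}
For (iii) in design (B), note that $N\ge2(j+2)^2$. So any $4(j+2)^2\le m_j$ cyclically consecutive indices include $2(j+2)^2$ consecutive integers.

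\emph{Step 2: test runs.} Fix $a\in[\frac14,\frac12]^N$. Each finite array of bits $B_i(t)$ defines a secret \emph{test run} with $x(0)=a$ and positive signs. At step $t$, subsystem $i$ uses the increment given by $b=B_i(t)$ and by the least $k$ such that
\[
\psi_i(k)=j_i(t),\qquad(Ay(t-1))_i+2R\tau k\ge a_i .
\]
The integers with $\psi_i(k)=j_i(t)$ have gaps at most $2(j_i(t)+2)^2$ in design (A), and gaps $1$ in design (B). By induction,
\begin{equation}\label{eq:cell}
0\le y_i(t)-a_i\le10\eps\omega(t),\qquad v_i(t)/\tau\equiv2^{j_i(t)}B_i(t)\pmod R .
\end{equation}
In particular, the test runs stay in $[\frac14,\frac34]^N$ and their increments lie in $[-1,1]$.

Let $\hat\Sigma$ be an $\eps$-trace model. For each test run, fix an $\eps$-close run $q(0),q(1),\dots$ of $\hat\Sigma$, called its \emph{shadow}. Let $G_a$ be the graph of all states and transitions used by shadows. If a test step with increment $v$ is shadowed by the edge $(q,q')$, then $\|\hat h(q')-A\hat h(q)-v\|\le2\eps$. By (i), $v=v(q,q')$ is determined by the edge.

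\emph{Step 3: labelling the states.} Consider any run $q_0\to\dots\to q_k$ of $\hat\Sigma$ within $G_a$, not necessarily a shadow. Define its \emph{nominal value} $z_k$ by $z_0=\hat h(q_0)$ and $z_s=Az_{s-1}+v(q_{s-1},q_s)$.

Some concrete run, with outputs $\bar y(s)$, is $\eps$-close to this run. These outputs are within $2\eps$ of $[\frac14,\frac34]^N$, so no saturation occurs. Its increments are within $4\eps$ of $v(q_{s-1},q_s)$, hence equal to them by (i). As $\|A\|\le1$, it follows that $\|z_k-\bar y(k)\|\le\eps$ and $\|z_k-\hat h(q_k)\|\le2\eps$.

Let $\Phi(q)$ be the infimum of the nominal values of all such runs ending in $q$. Each row of $A$ is nonnegative and has at most one nonzero entry. So for all states $q$ and edges $(q,q')$ of $G_a$,
\[
\|\Phi(q)-\hat h(q)\|\le2\eps,\qquad\Phi(q')\le A\Phi(q)+v(q,q').
\]
Along a test run of length $T$ and its shadow, put $D(t)=y(t)-\Phi(q(t))$. Then $\|D(t)\|\le3\eps$, and
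\[
\lambda(t):=A\Phi(q(t-1))+v(t)-\Phi(q(t))=D(t)-AD(t-1)\ge0 .
\]
Write $\lambda(t)=D(t)-D(t-1)+(\mathrm{Id}-A)D(t-1)$, and sum over coordinates and times. By \eqref{eq:margin},
\begin{equation}\label{eq:loss}
\sum_{t=1}^T\|\lambda(t)\|_1\le6\eps N+6\eps NT/L .
\end{equation}

\emph{Step 4: entropy.} Let the bits be independent and fair, and put $Z_i(t)=\lfloor\Phi_i(q(t))/\tau\rfloor\bmod R$. If $\gamma_i=\gamma$, write $\varphi=\Phi_{\pi(i)}(q(t-1))$. Then
\[
\Phi_i(q(t))=\varphi+v_i(t)-(1-\gamma)a_{\pi(i)}-(1-\gamma)(\varphi-a_{\pi(i)})-\lambda_i(t).
\]
By \eqref{eq:cell}, $|\varphi-a_{\pi(i)}|\le10\eps\omega(t-1)+3\eps$. Also $1/\tau\le L/(5\eps)$. Dividing by $\tau$ and rounding, we get
\[
Z_i(t)=Z_{\pi(i)}(t-1)+2^{j_i(t)}B_i(t)-k_i+e_i(t),
\]
where $k_i=\lfloor(1-\gamma)a_{\pi(i)}/\tau\rfloor$ is deterministic and $e_i(t)$ is an integer with
\[
|e_i(t)|\le2\omega(t-1)+4+\lambda_i(t)/\tau .
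\]
For $i=1$ in a cascade, the same equation holds in $\Z_R$ for some integer $e_1(t)$ with $|e_1(t)|\le R/2\le N$. By (ii) and \eqref{eq:loss}, the average of $|e_i(t)|$ over $i$ and $t$ is at most $44+4+1.2+1+o(1)$. This is less than $64$ for large $T$.

Reindex the coordinates at time $t$ by $i=\pi^{-t}(n)$, and remove the accumulated constants $k_i$. These operations do not change entropy. By (iii), Lemma~\ref{lem:entropy} applies. Thus the nonnegative quantities $N\ln R-H(Z(t))$ have time average at most $C_0N+o(1)$.

\emph{Step 5: counting.} Let $Q_a$ be the set of abstract states whose outputs are within $\eps$ of $a+[0,200\eps]^N$. When $\omega(t)=20$, we have $q(t)\in Q_a$, and hence $H(Z(t))\le\ln|Q_a|$. By (ii), $N\ln R-\ln|Q_a|\le2C_0N$.

Finally, let $a$ range over a grid of mesh $300\eps$ in $[\frac14,\frac12]^N$ with at least $(1200\eps)^{-N}$ points. The sets $Q_a$ are pairwise disjoint. Therefore
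\[
|\hat\Sigma|\ge\Big(\frac{e^{-2C_0}L}{1200\,\eps}\Big)^N,
\]
which concludes the proof.
\end{proof}

\begin{remark}
The constant $c$ produced by this proof is extremely small. The increments are spread over all dyadic scales because ordinary counters can share memory. For instance, two bit streams of length $n$ can be counted within error $n/3$ using $O(n)$ states: read each stream for half of the time, and round the first count before starting the second.
\end{remark}

\section{Construction of Smaller Trace Models}

We now consider an arbitrary graph with uniform gains. Let $\nu$ be the largest number of vertices covered by vertex-disjoint directed cycles. Let $\mu$ be the term rank of $\Gamma$, that is, the largest number of nonzero entries with no two in the same row or column. Clearly $\nu\le\mu$, and $\nu=N$ if and only if $\mu=N$. These two parameters also govern the numbers of periodic points and of images of finite dynamical systems on a given graph \cite{Gadouleau}.

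The upper bound below postpones the evaluation of some subsystems by one step, in the spirit of the retiming of circuits \cite{LS}.

\begin{theorem}\label{thm:graph}
Let all nonzero entries of $\Gamma$ equal $\gamma\in(0,1)$, and let $L=1/(1-\gamma)$.
\begin{enumerate}
\item For $0<\eps\le1$, every network in $\mathcal N(\Gamma)$ with all $\kappa_i=1$ has an $\eps$-sound $\eps$-trace model with at most $2(3/\eps)^N(6L/\eps)^\mu$ states.
\item For $0<\eps\le c/\ln^2(2L)$, some network in $\mathcal N(\Gamma)$ with all $\kappa_i=1$ has no $\eps$-trace model with fewer than $(cL/\eps)^\nu$ states.
\item If $\Gamma$ is symmetric, then $\nu=\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\Sigma'$ be the abstraction in the proof of Proposition~\ref{prop:upper}, with accuracy $\eps/2$, $\varpi=\one$ and $\eta=\one/L$. Its state set is $F^N$ with $|F|\le6L/\eps$. Each run of $\Sigma$ or of $\Sigma'$ has a counterpart in the other system whose states are within $\eps/2$. Let $[\,\cdot\,]$ denote coordinatewise rounding to an $\eps/2$-net of $[-1,1]$ with at most $3/\eps$ points.

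By K\H{o}nig's theorem, $\mu$ rows and columns cover all nonzero entries of $\Gamma$. Let $S$ index the rows not in this cover, and let $P=\bigcup_{i\in S}\Pre(i)$. Then $|S^c|+|P|\le\mu$. Since $\kappa_i=1$, the possible next values of the coordinates in $S$ depend only on the current coordinates in $P$. For $z\in F^P$, let $\mathrm{Next}(z)\subseteq F^S$ be the set of these values. For an extra symbol $*$, let $\mathrm{Next}(*)=F^S$.

The states of $\hat\Sigma$ are the triples $(p,z,[s])$ with $p\in F^{S^c}$, $z\in F^P\cup\{*\}$ and $s\in\mathrm{Next}(z)$. Only the rounded value $[s]$ is stored. The output of such a state is $h(p,[s])$. It is initial if $z=*$, and secret if $(p,[s])$ is within $\eps$ of a point of $\mathbb X_S$. The transitions are
\[
(x_{S^c},z,[x_S])\to(x'_{S^c},x_P,[x'_S]),\qquad\text{where }x\to x'\text{ in }\Sigma'\text{ and }x_S\in\mathrm{Next}(z).
\]
The number of states is as claimed, and each run of $\Sigma'$ induces a run of $\hat\Sigma$.

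Conversely, take a run of $\hat\Sigma$ of length $T\ge1$. Let $x(t)$ be the state $x$ witnessing the transition at time $t<T$, and let $x(T)$ be the state $x'$ of the last witness. Then $x_{S^c}(t+1)$ is the $S^c$-part of a successor of $x(t)$, and $x_S(t+1)\in\mathrm{Next}(x_P(t))$. The subsystems choose their inputs independently, so $x(t)\to x(t+1)$ in $\Sigma'$. Thus every run of $\hat\Sigma$ is induced by a run of $\Sigma'$; for $T=0$ this is clear.

It follows that each run of $\Sigma$ or of $\hat\Sigma$ has a counterpart in the other system such that $(p,[s])$ is always within $\eps$ of the concrete state. Given the choice of secret states, $\hat\Sigma$ is an $\eps$-sound $\eps$-trace model.

2. The claim is trivial if $\nu=0$. Otherwise, place the network of Theorem~\ref{thm:trace}(a) on disjoint cycles covering $\nu$ vertices. Give each remaining subsystem $f_i=0$, $h_i=0$ and $\mathbb X_{iS}=[-1,1]$. Deleting their output coordinates turns any trace model of the whole network into one of the network on the cycles.

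3. A set of $\mu$ nonzero entries in distinct rows and columns is a vertex-disjoint union of directed cycles and paths. If $\Gamma$ is symmetric, alternate edges of a path with $k$ edges give disjoint $2$-cycles that cover at least $k$ of its vertices. Hence $\nu\ge\mu$.
\end{proof}

\section{Example}

\subsection{A cascade}
Consider a cascade of $N$ subsystems with gain $\gamma$. If $\gamma<1$ is fixed, then $L$ is bounded, and local abstractions of size independent of $N$ suffice. This agrees with the observation made for the cascade in \cite[Section 6.2]{LZ}.

For $\gamma=1$ and any fixed $\eps\le c$, Theorem~\ref{thm:trace}(b) gives the worst-case size $\Theta(N/\eps)^N$. If a trace model of the hard network is an interconnection of $N$ finite subsystems, the geometric mean of their sizes is therefore at least $cN/\eps$, whatever signals they exchange.

For $\gamma\ge1$, the inequalities \eqref{eq:design} can be solved for $\varpi$ exactly when $\sum_i\gamma^{N-i}\eta_i\le1$. The inequality of arithmetic and geometric means gives
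\[
\Pi(\Gamma)=N^N\gamma^{N(N-1)/2}.
\]
The small-gain condition is vacuous here. Nevertheless, Theorem~\ref{thm:converse} shows that for $\gamma>1$ and small $\eps$, the factor $\gamma^{N(N-1)/2}$ cannot be removed from the worst-case size of $\eps$-abstractions.

\subsection{A ring and a star}
Fix a strongly connected graph with $N\ge2$ and uniform gain $\gamma<1$. Following a cycle through $i$ in \eqref{eq:design} gives $\eta_i\le1-\gamma^N\le N/L$. Hence $(L/N)^N\le\Pi(\Gamma)\le L^N$. Now let $\gamma\to1$ with $\eps=c/\ln^2(2L)$, and consider networks with all $\kappa_i=1$. The best compositional grid has $L^{N+o(1)}$ states.

By Theorem~\ref{thm:graph}, this exponent is optimal among trace models if and only if disjoint cycles cover all vertices, as they do in a ring. A star with bidirectional links has $\nu=\mu=2$. Its worst-case trace model has $L^{2+o(1)}$ states for every fixed number of leaves.

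\section{Conclusion}
In this paper, we studied networks of scalar subsystems with linear gains that are $\frac12$-Lipschitz in their own state. For small accuracy parameters, the best solution of the inequalities of \cite{LZ} gives the worst-case size of opacity-preserving abstractions up to a constant factor per subsystem, on every graph. On rings of gain less than one and cascades of gain at most one, the same holds for trace models in the ranges of Theorem~\ref{thm:trace}. We have not treated nonlinear gains or subsystems whose own dynamics are slow. We also leave open the size of trace models on directed graphs with $\nu<\mu$, and their exact dependence on $\eps$ on general graphs without a cycle cover.

\end{document}
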